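# Exact Order of the Synchronized Regret for Distributed Least Squares with Increasing Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the worst-case prediction regret of distributed least squares when the model dimension $p_t$ increases with time and all past data are refitted after each increase. Gan, Xie, Liu and Zhang bounded this synchronized regret by $O(p_t^3\log t)$, two powers of the dimension above the classical order. We prove that the cubic order is attained almost surely, on every weight-balanced network, by bounded feedback regressors. Hence, for $p_t=\lfloor t^\alpha\rfloor$, the guarantee of vanishing averaged regret ends exactly at $\alpha=1/3$. For ARX($\infty$) models the answer is different. We improve the upper bound to $O(p_t^2\log t)$ without any excitation condition, and we show that this order is also sharp. Both lower bounds come from a new effect: an added coordinate can explain away the observations that corrected an earlier error, so the algorithm pays for the same error repeatedly.

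## I. Introduction

Regression models with infinitely many parameters describe systems whose order is not known to be finite. They are usually estimated by least squares (LS) on the first $p_t$ coordinates, with $p_t$ increasing to infinity. In adaptive control the regressors depend on past outputs, so prediction guarantees are needed that assume neither independence nor excitation.

Several works have developed this theory. Guo, Huang and Hannan [1] studied LS approximation of ARX($\infty$) systems. Ing [2] analyzed accumulated prediction errors for stationary infinite-order autoregressions, and Dai and Guo [3] treated large models with saturated observations. Over networks, Xie, Zhang and Guo [4] analyzed diffusion LS in a fixed dimension. Gan, Xie, Liu and Zhang [5] extended that algorithm to increasing dimensions. Gan and Liu [6] later replaced its refitting step by zero padding to reduce computation.

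Two regrets appear in [5]. The first evaluates all predictions up to time $t$ in the final dimension $p_t$, and is $O(p_t^2\log t)$ [5, Corollary 5.1]. The second, called the *synchronized regret*, uses dimension $p_k$ at time $k$, as an online user must. It is $O(p_t^3\log t)$ for polylogarithmic $p_t$ [5, Theorem 5.5]. That proof charges every increase of the dimension with the worst-case regret of an entire run. This raises a question: *can the addition of a single coordinate cost that much, time after time?*

The closest lower bounds concern estimation in a fixed model. Lai and Wei [7] showed that feedback can make LS inconsistent when the smallest eigenvalue of the information matrix grows logarithmically. Khamaru et al. [8] and, in continuous time, Lattimore [9] showed that a single direction can carry a normalized squared error of order $p\log t$. These results account for one power of $p_t$. The squared norm of the regressor enters known upper bounds for ridge prediction [10], which suggests a second. None of these results addresses repeated changes of the model.

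The contributions of this paper are the following.

- For general bounded regressors, the worst-case synchronized regret has exact order $p_t^3\log t$. The lower bound holds almost surely for all large $t$, for every regularization constant and every weight-balanced network.
- For lagged regressors, including those of ARX($\infty$) models, the regret over a jointly connected network is $O(p_t^2\log t)$. This improves [5, Theorem 5.5] by a factor $p_t$.
- The quadratic order is attained, along a subsequence of times, by an ARX($\infty$) model with four bounded inputs. The constant in this lower bound does not depend on the regularization.

Section II gives the model and Section III recalls the algorithm. Section IV states the assumptions and key lemmas. Section V proves the main results, and Section VI concludes.

## II. Problem Formulation

### A. Matrix theory

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_F$ for the Euclidean, $\ell_1$ and Frobenius norms. A polynomial in $\zeta$ is identified with its coefficient sequence. For a matrix $G>0$,
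$$x^\top G^{-1}x=\max_v\,(2v^\top x-v^\top Gv).\tag{1}$$
Hence $x^\top G^{-1}x$ is jointly convex in $(x,G)$, and for every index set $J$,
$$x^\top G^{-1}x\ge x_J^\top (G_{JJ})^{-1}x_J.\tag{2}$$

Let $h=x^\top G^{-1}x$, $b=(1+h)^{-1}$ and $\mu(h)=h^2/(1+h)$. The inversion formula $(G+xx^\top)^{-1}=G^{-1}-bG^{-1}xx^\top G^{-1}$ and the Cauchy–Schwarz inequality give
$$\mu(h)\le\|x\|^2\left[\operatorname{tr}G^{-1}-\operatorname{tr}(G+xx^\top)^{-1}\right].\tag{3}$$
For a vector $U$, a scalar $\eta$ and $e=x^\top G^{-1}U$, the same formula gives
$$(U+x\eta)^\top(G+xx^\top)^{-1}(U+x\eta)=U^\top G^{-1}U-be^2+2be\eta+(1-b)\eta^2.\tag{4}$$

### B. Graph theory

The network has $n$ agents. Its digraph at time $k$ has a deterministic nonnegative weight matrix $\mathcal A_k=(a^{(k)}_{ij})$. The digraph is *weight-balanced* if all row and column sums of $\mathcal A_k$ equal one.

### C. Observation model

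Agent $i$ observes
$$y_{k+1,i}=\varphi_{k,i}^\top\theta+w_{k+1,i},\qquad k\ge0,\tag{5}$$
where $\varphi_{k,i}$ and $\theta$ are infinite sequences with entries $\varphi^{[q]}_{k,i}$ and $\theta^{[q]}$, $q\ge1$. Their first $d$ entries are denoted by $\varphi_{k,i}(d)$ and $\theta(d)$. We take scalar outputs, since the algorithm treats the components of a vector output separately.

The regressors are called *lagged* if, for some fixed $\ell$,
$$\varphi_{k,i}=\operatorname{col}(\psi_{k,i},\psi_{k-1,i},\dots),\qquad \psi_{k,i}\in\mathbb R^\ell,\quad \psi_{k,i}=0\ \text{ for }k<0.\tag{6}$$
The ARX($\infty$) model with input $u_{k,i}$ corresponds to $\psi_{k,i}=\operatorname{col}(y_{k,i},u_{k,i})$.

## III. Distributed Estimation Algorithm

Fix $\beta>0$ and put $\lambda=1/\beta$. In dimension $d$, Algorithm 1 of [5] with zero initial estimate has the information form
$$\begin{aligned}
Q_{k+1,i}(d)&=\sum_j a^{(k)}_{ij}\left[Q_{k,j}(d)+\varphi_{k,j}(d)\varphi_{k,j}^\top(d)\right],& Q_{0,i}(d)&=\lambda I_d,\\
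S_{k+1,i}(d)&=\sum_j a^{(k)}_{ij}\left[S_{k,j}(d)+\varphi_{k,j}(d)y_{k+1,j}\right],& S_{0,i}(d)&=0.
\end{aligned}\tag{7}$$
The estimate is $\theta_{k,i}(d)=Q_{k,i}^{-1}(d)S_{k,i}(d)$.

At time $k$ the dimension $p_k$ is used. Throughout, $p_0=p_1=p_2=1$, and for $t\ge3$ one of two schedules is followed:
$$\text{(L)}\ \ p_t=\lfloor\log^\alpha t\rfloor,\ \alpha>1;\qquad\quad \text{(P)}\ \ p_t=\lfloor t^\alpha\rfloor,\ 0<\alpha\le\tfrac12 .$$
Let $\tau_d=\min\{k:p_k\ge d\}$, and call $\mathcal T_d=[\tau_d,\tau_{d+1})$ the $d$th *epoch*. For large $d$, $\tau_d$ equals $\lceil\exp(d^{1/\alpha})\rceil$ or $\lceil d^{1/\alpha}\rceil$, respectively. Thus
$$|\mathcal T_d|\ge\sqrt{\tau_d}\ge d,\qquad \log\tau_{2d}=O(\log\tau_d),\qquad\log\tau_d=o(d).\tag{8}$$

Define the leverage, the normalizing factor and two errors by
$$h_{k,i}(d)=\varphi_{k,i}^\top(d)Q^{-1}_{k,i}(d)\varphi_{k,i}(d),\qquad b_{k,i}(d)=(1+h_{k,i}(d))^{-1},$$
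$$e_{k,i}(d)=\varphi_{k,i}^\top(d)\,(\theta_{k,i}(d)-\theta(d)),\qquad \epsilon_{k,i}(d)=\sum_{q>d}\varphi^{[q]}_{k,i}\theta^{[q]}.$$
The accumulated synchronized regret is
$$\mathcal R_t=\sum_{i=1}^n\sum_{k<t}\left(\varphi_{k,i}^\top(p_k)\theta_{k,i}(p_k)-\varphi_{k,i}^\top\theta\right)^2=\sum_{i=1}^n\sum_{k<t}\left(e_{k,i}(p_k)-\epsilon_{k,i}(p_k)\right)^2 .$$
The agent index is dropped when $n=1$.

## IV. Preliminary

### A. Assumptions

**Assumption 4.1.** (i) All digraphs are weight-balanced. (ii) There are an integer $\Delta\ge1$ and $\delta\in(0,1]$ such that, for every $k$, all entries of $\mathcal A_{k+\Delta-1}\cdots\mathcal A_k$ are at least $\delta$.

**Assumption 4.2.** The regressors and noises are adapted to a filtration $\{\mathscr F_k\}$. For some $\sigma>0$, $\mathbb E[e^{sw_{k+1,i}}\mid\mathscr F_k]\le e^{s^2\sigma^2/2}$ for all real $s$ and all $k,i$.

**Assumption 4.3.** For some $\varrho\in(0,1)$, $\theta^{[q]}=O(\varrho^q)$. Moreover,
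$$\sup_{k,i,d}\ \frac{\|\varphi_{k,i}(d)\|^2}{d+\log(k+1)}<\infty\quad\text{a.s.}$$

*Remark 4.1.* Assumption 4.1(ii) follows from the nondegeneracy and joint connectivity conditions of [5]; see [11]. The regressor condition holds for uniformly bounded entries. By a chi-square tail bound and the Borel–Cantelli lemma, it also holds for stable ARX models with bounded inputs and Gaussian white noise.

### B. Key lemmas

The lemmas are proved in the appendices. The first is a version of [5, Lemma 4.4], and it is the only place where the upper bounds use the noise assumption.

**Lemma 4.1.** Let
$$W_d=\sum_i\sum_{k<\tau_{d+1}}b_{k,i}(d)e^2_{k,i}(d),\qquad s_d=\sum_i\sum_{k<\tau_{d+1}}\epsilon^2_{k,i}(d).$$
Under Assumptions 4.1(i), 4.2 and 4.3, almost surely $\sum_ds_d<\infty$ and $W_d=O(d\log\tau_d)$ as $d\to\infty$.

Let $\Lambda_d=\max_i\max_{k\in\mathcal T_d}(1+h_{k,i}(d))$, with $\Lambda_d=0$ for an empty epoch. Since $Q_{k,i}(d)\ge\lambda I$, Assumption 4.3 and (8) give $\Lambda_d=O(d)$. For lagged regressors, $\Lambda_d$ is in fact bounded on average.

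**Lemma 4.2.** Under (6) and Assumptions 4.1 and 4.3, $\sum_{d\le p}\Lambda_d=O(p)$ a.s.

The lower bounds start from $M$ parallel integrators with gain $1/s$. This device is that of Lai and Wei's example [7], and its use in many directions at once follows [8], [9]. Let $\xi_{s,r}$, for $1\le s\le N$ and $0\le r<M$, be independent $N(0,1)$ variables. Put
$$x_{s,r}=-\sum_{l<s}\frac{\xi_{l,r}}l,\quad c_r=\sum_{l\le N}\frac{\xi_{l,r}}l,\quad z_{s,r}=x_{s,r}+c_r,\quad H=\sum_{l\le N}\frac1l.\tag{9}$$
Arrays are read as sequences of length $MN$, with $(s,r)$ in position $(s-1)M+r$. For an array $f$, let $\bar f\in\mathbb R^M$ be its average over $s$.

**Lemma 4.3.** We have $\bar z=\bar\xi$ and $\mathbb E\sum_sz_{s,r}^2=H$. With probability $1-O(1/M)$, uniformly in $N$,
$$\begin{gathered}\langle z,\xi\rangle\ge0.9MH,\qquad\|z\|^2\le1.1MH,\\ \|c\|^2\le2M,\qquad N\|\bar\xi\|^2\le2M,\qquad\max_{s,r}|x_{s,r}|\le\sqrt M.\end{gathered}\tag{10}$$

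Next let $n=1$ and $\theta=0$. By (1), the reduction of the LS cost achieved in dimension $d$ is
$$V_t(d):=S_t^\top(d)Q_t^{-1}(d)S_t(d)=\max_{\vartheta\in\mathbb R^d}\Big\{\sum_{k<t}(2f_kw_{k+1}-f_k^2)-\lambda\|\vartheta\|^2\Big\},\tag{11}$$
where $f_k=\varphi_k^\top(d)\vartheta$. The gain from a refit at time $k$ is $J_k=V_k(p_k)-V_k(p_{k-1})\ge0$. The next lemma shows that these gains are repaid as regret.

**Lemma 4.4.** If $n=1$, $\theta=0$ and the noise is conditionally $N(0,1)$, then
$$2\sum_{k<t}b_k(p_k)e_k^2(p_k)\ge\sum_{k=1}^{t-1}J_k-V_t(p_{t-1})-O(1)\quad\text{a.s.}$$

The last lemma uses the factorization underlying Bruun's fast Fourier transform [12].

**Lemma 4.5.** Let $M\ge2$ be a power of two. There are real polynomials $\Psi_0=1,\Psi_1,\dots,\Psi_{M/2}=1+\zeta^M$ with $\deg\Psi_j=2j$ and $\Psi_j(0)=1$ such that, for $l\le j$, $\Psi_l$ divides $\Psi_j$ and $\|\Psi_j/\Psi_l\|_1\le M^4$.

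## V. Main Results

Splitting time into epochs, as in [5], and applying Lemma 4.1 gives
$$\mathcal R_t\le2\sum_{d\le p_t}(\Lambda_dW_d+s_d)=O\Big(p_t\log t\sum_{d\le p_t}\Lambda_d\Big)\quad\text{a.s.}\tag{12}$$
The constructions below proceed in stages. In them, *eventually* means almost surely in all but finitely many stages, uniformly within each stage.

### A. General regressors

**Theorem 5.1.** Consider schedule (L) or (P), under Assumption 4.1(i).

(i) Under Assumptions 4.2 and 4.3, $\mathcal R_t=O(p_t^3\log t)$ a.s.

(ii) Let the $w_{k,i}$ be independent $N(0,1)$ variables. There are regressors adapted to the noise, with all entries in $[-1,1]$, such that for every $\beta>0$, every weight-balanced graph sequence and every geometrically decaying $\theta$,
$$\liminf_{t\to\infty}\frac{\mathcal R_t}{p_t^3\log t}>0\quad\text{a.s.}$$

*Proof.* Part (i), which is the bound of [5], follows from (12) and $\Lambda_d=O(d)$. We prove (ii).

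*Step 1: Reduction to $\theta=0$ and $n=1$.* For given regressors, (7) is linear in the outputs. The prediction error is therefore the error for $\theta=0$ plus the error of a noise-free run. For the noise-free run, inequality (A.1) of Appendix A gives $W_d=O(1)$ pathwise. By the first inequality in (12), its regret is $O(p_t^2)$, which is negligible. So we may take $\theta=0$.

Give all agents the same regressor. Then all $Q_{k,i}(d)$ coincide. Since the column sums of $\mathcal A_k$ equal one, $n^{-1/2}$ times the sum of the agents' predictions is the single-agent prediction $\hat y_k$ computed from the outputs $n^{-1/2}\sum_iw_{k,i}$. These outputs are independent $N(0,1)$ variables, and $\mathcal R_t\ge\sum_{k<t}\hat y_k^2$ by the Cauchy–Schwarz inequality. So we may take $n=1$.

*Step 2: Construction.* There is one stage for each large power of two $M$. It occupies the times $[\tau_{3M+1},\tau_{6M+1})$, and its regressors are supported on coordinates $3M+1,\dots,6M$. Different stages use disjoint times and coordinates, so the LS problem separates by stage.

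Write a candidate parameter on these coordinates as $(a,v,g)\in(\mathbb R^M)^3$, with $g_j$ in coordinate $5M+j$. We specify each regressor by its linear form in $(a,v,g)$. Let $N=\lceil\sqrt{\tau_M}\rceil$ and $\kappa=(MH)^{-1/2}$. Let $\chi_1,\dots,\chi_M$ be the normalized rows of a Hadamard matrix. They form an orthonormal basis with entries $\pm M^{-1/2}$.

1. From time $\tau_{3M+1}$, present the $MN$ forms $a_r+\kappa x_{s,r}\sum_lg_l$ in order. The output following form $(s,r)$ is $\xi_{s,r}$, and $x_{s,r}$ is given by (9), clipped to $[-\sqrt M,\sqrt M]$.
2. From time $\tau_{4M+1}$, present each of the $M$ forms $v_r-\sum_l\chi_l(r)g_l$ exactly $M$ times.
3. At time $\tau_{5M+j}$, $1\le j\le M$, present the form $\sqrt M\langle\chi_j,v\rangle$.

All other regressors are zero. By (8), each phase ends before the next begins. The regressors are adapted and have entries in $[-1,1]$. By the Borel–Cantelli lemma, (10) holds eventually, and then no clipping occurs.

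*Step 3: The prediction at $k=\tau_{5M+j}$.* At this time $p_k=5M+j$, so the fit has $g_l=0$ for $l>j$. Write $\hat y_k=\hat y'+\hat y''$, where $\hat y'$ is contributed by the outputs of phase 1 and $\hat y''$ by those of phases 2 and 3.

Given $\xi$, the term $\hat y''$ is centered Gaussian with variance at most $h_k(p_k)\le\beta M$. Thus $\mathbb P(|\hat y''|>M)\le2e^{-M/(2\beta)}$, and $|\hat y''|\le M$ eventually.

Put $\gamma=\sum_{l\le j}g_l$ and $\nu_l=\langle\chi_l,v\rangle$. Then $\hat y'=\sqrt M\nu_j$, evaluated at the minimizer of
$$\begin{aligned}&\sum_{s,r}(\xi_{s,r}-a_r-\kappa\gamma x_{s,r})^2+\lambda\|a\|^2\\&\quad+\sum_{l=1}^M\left[M(\nu_l-g_l)^2+\lambda\nu_l^2+\lambda g_l^2\right]+M\sum_{l<j}\nu_l^2.\end{aligned}\tag{13}$$

Minimizing the first line over $a$ leaves $A\gamma^2-2B\gamma$ plus a constant, where
$$A=\kappa^2\min_a\Big\{\sum_{s,r}(x_{s,r}-a_r)^2+\lambda\|a\|^2\Big\},\qquad B=\kappa\Big(\langle x,\xi\rangle-\frac{N^2}{N+\lambda}\langle\bar x,\bar\xi\rangle\Big).$$
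The choice $a=-c$ gives $0\le A\le1.1+2\lambda/H\le2$ eventually. Since $\bar x=\bar\xi-c$,
$$\frac B\kappa=\langle z,\xi\rangle-\frac{N^2}{N+\lambda}\|\bar\xi\|^2-\frac{N\lambda}{N+\lambda}\langle c,\bar\xi\rangle\ge0.9MH-2M-2\lambda M.$$
Hence $B\ge\frac12\sqrt{MH}$ eventually.

Minimizing the second line of (13) over $\nu$ gives $\nu_j=Mg_j/(M+\lambda)$. It leaves $\sum_{l\le j}\omega_lg_l^2$, where
$$\omega_l=\lambda+\frac{M(M+\lambda)}{2M+\lambda}\ge\frac M2\quad(l<j),\qquad\omega_j=\lambda+\frac{M\lambda}{M+\lambda}\le2\lambda.$$
The remaining normal equations are $\omega_lg_l=B-A\gamma$ for $l\le j$. Solving them,
$$g_j=\frac{B}{A+\omega_j\big(1+A\sum_{l<j}\omega_l^{-1}\big)}\ge\frac{B}{2+10\lambda}.$$
Since $H\to\infty$, we obtain eventually
$$\hat y_{\tau_{5M+j}}\ge\frac{M\sqrt H}{8+40\lambda},\qquad1\le j\le M.\tag{14}$$

*Step 4: Summation.* For large $t$, take the stage with $6M<p_t\le12M$. It is complete by time $t$, so (14) gives $\mathcal R_t\ge M^3H/(8+40\lambda)^2$. Finally, $H\ge\frac12\log\tau_M$, and $\log t\le\log\tau_{16M}=O(\log\tau_M)$ by (8). ∎

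**Corollary 5.1.** Under schedule (P), $\mathcal R_t/t\to0$ a.s. for all systems satisfying Assumptions 4.1(i), 4.2 and 4.3 if and only if $\alpha<1/3$. For $\alpha\ge1/3$, there are bounded regressors for which $\mathcal R_t/t\to\infty$ a.s.

*Remark 5.1.* The three powers of $M$ have separate origins. Phase 1 creates a spurious cost reduction of order $M\log t$. An observation in phase 3 turns it into a squared error $M$ times larger, and then forces $g_j$ close to zero. At the next refit, the error reappears in $g_{j+1}$.

*Remark 5.2.* Set the regressor entries belonging to $g_2,\dots,g_M$ to zero. Then the case $j=1$ of (14) remains valid in every dimension exceeding $6M$. Hence the bound $O(p_t^2\log t)$ of [5, Corollary 5.1], for the regret evaluated in the final dimension, is also sharp.

### B. ARX($\infty$) models

**Theorem 5.2.** Consider lagged regressors (6) and schedule (L) or (P). Under Assumptions 4.1–4.3,
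$$\mathcal R_t=O(p_t^2\log t)\quad\text{a.s.}$$
In particular, under (P) the averaged regret tends to zero for every $\alpha<1/2$.

*Proof.* Substitute Lemma 4.2 into (12). ∎

The shift structure thus removes the factor due to leverage. The next theorem shows that the factor due to refitting remains.

**Theorem 5.3.** Consider schedule (L), or schedule (P) with $\alpha\le1/200$. Take the ARX($\infty$) model with $n=1$, $\theta=0$, $y_0=0$, four inputs and independent $N(0,1)$ noise. There is a causal output feedback with $u_k\in[-1,1]^4$ such that, for every $\beta>0$, almost surely
$$\limsup_{t\to\infty}\frac{\mathcal R_t}{p_t^2\log t}\ge\limsup_{t\to\infty}\frac{\sum_{k<t}b_k(p_k)e_k^2(p_k)}{p_t^2\log t}\ge5\cdot10^{-5}.$$

*Proof.* Split a candidate parameter into its output part $\vartheta_y$ and its input part $\vartheta_u$. Represent $\vartheta_u$ by four polynomials $F_1,\dots,F_4$ in the delay $\zeta$. Their contribution to the fitted values is the *response* $v=\sum_mF_mu^m$, where $u^m$ is the $m$th input sequence.

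In dimension $10j$, all four polynomials have degree at most $2j-1$. In dimension $10j-1$, the only change is that $\deg F_4\le2j-2$. We show that this one coordinate changes (11) by order $j\log\tau_j$.

*Step 1: Construction.* The stages are indexed by a rapidly increasing sequence of powers of two $M$. Let $T=\tau_{5M'}$, where $M'$ is the preceding index, and let $T=1$ in the first stage. Put
$$N=\lfloor\tau_M^{1/10}\rfloor,\qquad\kappa=M^{-1/2}H^{-1/4}.$$
Choose $M$ so large that the inequalities in (8) hold for $d\ge M$, and
$$\tau_M\ge M^{200},\qquad T^8\le H\le M.$$
Then $N\ge M^{20}$ and $\kappa^2\ge M^{-2}$. Also $H^{-1/4}\le T^{-2}$ is summable over the stages.

The stage has a *loading burst* followed by $M/4$ *probes*.

- At time $\tau_M+(s-1)M+r$, with $1\le s\le N$ and $0\le r<M$, apply
$$u=\left(\mathbf 1_{\{r=0\}},\ \mathbf 1_{\{r=M/2\}},\ \kappa x_{s,r},\ 0\right).$$
The next output is $\xi_{s,r}$, and $x_{s,r}$ is clipped as before.
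- For $M/4<j\le M/2$, starting at time $\tau_{10j-1}$, apply the sequences $u^1=u^2=0$, $u^3=\kappa M^{-4}\Omega_j$ and $u^4=\zeta\Omega_j$, where
$$\Omega_j=M^{-4}\,\frac{1+\zeta^M}{\Psi_j}\sum_{s=0}^{N^2-1}(-\zeta^M)^s=M^{-4}\,\frac{1-(-\zeta^M)^{N^2}}{\Psi_j}.\tag{15}$$

The input is zero at all other times. It lies in $[-1,1]^4$ by Lemma 4.5. Eventually (10) holds and no clipping occurs.

In dimensions up to $5M$ and before time $\tau_{5M}$, the input regressors vanish outside the following windows:

- the *old window* $[0,T+M)$, which covers all earlier stages;
- the *loading window*, of length $M(N+1)$;
- the *probe windows*, each of length $M(N^2+1)$.

Their total length is at most $M^2N^2\le\tau_M^{1/4}$. By (8) they are disjoint, and probe window $j$ ends before $\tau_{10j}$. On probe window $l$ the response is
$$\Phi\,\Omega_l,\qquad\text{where }\Phi=\kappa M^{-4}F_3+\zeta F_4.\tag{16}$$
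In Steps 2 and 3, fix $M/4<j\le M/2$ and $t=\tau_{10j}$.

*Step 2: After the refit.* In (11) with $d=10j$, take $\vartheta_y=0$ and
$$F_1+\zeta^{M/2}F_2=\sum_{r<M}c_r\zeta^r,\qquad F_3=1/\kappa,\qquad\zeta F_4=M^{-4}(\Psi_j-1),$$
with $\deg F_1,\deg F_2<M/2$. Then $\|\vartheta\|^2\le2M+M\sqrt H+1$.

On the loading window the response is $z$ followed by zeros. It contributes $2\langle z,\xi\rangle-\|z\|^2\ge0.7MH$.

Here $\Phi=M^{-4}\Psi_j$. By (15), the response to probe $l\le j$ is $M^{-8}(\Psi_j/\Psi_l)(1-(-\zeta^M)^{N^2})$, whose $\ell_1$ norm is at most $2M^{-4}$. All probes together therefore contribute at least $-1-2\max_{k\le t}|w_k|=-O(\sqrt M)$.

On the old window each input has $\ell_1$ norm at most $T$, so Young's inequality gives $\|v\|\le2T\|\vartheta\|$. This window contributes at least
$$-8T^2\|\vartheta\|^2-\sum_{k\le T+M}w_k^2=-O(MH^{3/4}).$$
Consequently, eventually,
$$V_{\tau_{10j}}(10j)\ge\tfrac12MH.\tag{17}$$

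*Step 3: Before the refit.* We now bound (11) from above for $d=10j-1$.

(a) *Output lags.* Let $Y$ be the $t\times2j$ matrix of output regressors and $w=(w_1,\dots,w_t)^\top$. The mean of $Y^\top Y$ is diagonal with entries at least $t-M$, and every entry has variance at most $2t$. Thus
$$\mathbb P\left(\|Y^\top Y-\mathbb EY^\top Y\|_F>t/4\right)\le32M^2/t.$$
This is summable over $j$ and the stages, so $Y^\top Y\ge\frac t2I$ eventually.

The response vanishes outside the windows. Bounding both regressor matrices on those rows by their Frobenius norms gives, eventually,
$$|\langle Y\vartheta_y,v\rangle|\le O\big(M\tau_M^{1/4}\sqrt{\log t}\big)\|\vartheta_y\|\|\vartheta_u\|\le t^{1/3}\|\vartheta_y\|\|\vartheta_u\|.$$
Twice the right side is at most $\frac t4\|\vartheta_y\|^2+\frac\lambda2\|\vartheta_u\|^2$ for large $t$. Maximizing over $\vartheta_y$ yields
$$V_t(10j-1)\le\frac4t\|Y^\top w\|^2+\max_{\vartheta_u}\Big\{\sum_{k<t}(2v_kw_{k+1}-v_k^2)-\frac\lambda2\|\vartheta_u\|^2\Big\}.\tag{18}$$
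The first term has mean at most $4M$.

(b) *Boundary rows.* Let $\mathcal B$ consist of the old window and the first and last $M$ instants of the loading window. Then $|\mathcal B|\le4M$, and these rows contribute at most $\sum_{k\in\mathcal B}w_{k+1}^2$.

(c) *The other loading rows.* These are the rows $(s,r)$ with $2\le s\le N$. Write $F_3=\sum_qg_q\zeta^q$, and let $z^{(q)}$ be $z$ delayed by $q$ steps. During the burst, $u^1$, $u^2$ and $u^3-\kappa z$ are $M$-periodic. On these rows, $v$ is therefore an $M$-periodic sequence plus $\kappa\sum_qg_qz^{(q)}$.

Let $\xi'$ be the noise on these rows and $\Pi$ the orthogonal projection onto $M$-periodic sequences. Decomposing $v$ into $\Pi v$ and $(I-\Pi)v$ bounds their contribution by
$$\|\Pi\xi'\|^2+2\kappa\sum_{q<M}g_q\Gamma_q,\qquad\Gamma_q=\langle z^{(q)},(I-\Pi)\xi'\rangle.$$
The Gaussian fourth-moment formula gives $\mathbb E\Gamma_0^2\le\mathbb E[\|z\|^2\|\xi\|^2]\le3M^2NH$.

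For $1\le q<M$, split $\Gamma_q$ into $M$ terms according to $r$. Term $r$ is bilinear in the independent columns $r$ and $r-q\pmod M$ of $\xi$. Its second moment is at most $H$, by Lemma 4.3. Two terms are uncorrelated unless they involve the same pair of columns, as one sees by changing the sign of an unshared column. Each term shares its pair with at most one other, so $\mathbb E\Gamma_q^2\le2MH$.

(d) *Probe rows.* Now $\deg\Phi\le2j-1$. By (16), the response on the probe windows lies in a deterministic subspace of dimension at most $M$. Let $\Pi_j$ be the projection onto it. These rows contribute at most
$$2\|\Pi_jw\|^2-\tfrac12\|\Phi\Omega_j\|^2.$$
The polynomial $\Phi(1+\zeta^M)/\Psi_j$ has degree less than $M$ and constant term $\kappa M^{-4}g_0$. Its $N^2$ shifts in (15) do not overlap. Hence
$$\|\Phi\Omega_j\|^2\ge N^2\kappa^2M^{-16}g_0^2\ge Ng_0^2.$$

Insert (b)–(d) into (18) and maximize over each $g_q$. Eventually $V_t(10j-1)\le Z_j$, where
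$$Z_j=\frac4t\|Y^\top w\|^2+\sum_{k\in\mathcal B}w_{k+1}^2+\|\Pi\xi'\|^2+2\|\Pi_jw\|^2+\frac{2\kappa^2\Gamma_0^2}N+2\beta\kappa^2\sum_{q=1}^{M-1}\Gamma_q^2.$$
The moment bounds above give $\mathbb EZ_j=O(M\sqrt H)$. By Markov's inequality, $\sum_jZ_j>M^2H^{3/4}$ has probability $O(H^{-1/4})$, which is summable. So, eventually,
$$\sum_{M/4<j\le M/2}V_{\tau_{10j}}(10j-1)\le M^2H^{3/4}.\tag{19}$$

*Step 4: Summation.* Apply Lemma 4.4 at $t=\tau_{5M}$, keeping only the gains at the times $\tau_{10j}$ with $M/4<j<M/2$. The terminal term $V_t(p_{t-1})$ is the summand $j=M/2$ of (19). Thus (17) and (19) give
$$2\sum_{k<t}b_k(p_k)e_k^2(p_k)\ge\Big(\frac M4-1\Big)\frac{MH}2-M^2H^{3/4}-O(1)=\Big(\frac18-o(1)\Big)M^2H.$$
Here $p_t=5M$ and $H\ge\frac1{10}\log\tau_M\ge(\frac1{50}-o(1))\log t$. The resulting constant is $1/(16\cdot25\cdot50)=5\cdot10^{-5}$. The first inequality of the theorem holds because $b_k\le1$ and $\theta=0$. ∎

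*Remark 5.3.* Agents with identical data behave as a single agent, so Theorem 5.2 is sharp on every network. Moreover, with the dimension held at $p_t$, the normalized sum in Theorem 5.3 is only $O(p_t\log t)$ on the same data, by Lemma 4.1. Its extra factor $p_t$ is therefore caused by the changes of dimension.

## VI. Concluding Remarks

For the polylogarithmic schedules of [5], the worst-case synchronized regret has exact order $p_t^3\log t$ for general regressors and $p_t^2\log t$ for ARX($\infty$) models. The general result and the ARX upper bound also cover $p_t=\lfloor t^\alpha\rfloor$ with $\alpha\le1/2$. The matching ARX lower bound is not proved here for $1/200<\alpha\le1/2$.

The lower bounds concern the refitting algorithm under worst-case feedback, and they do not apply to the zero-padded recursion of [6]. They show that refitting has a statistical cost in addition to its computational one. It remains open whether one input suffices in Theorem 5.3, and whether a certainty-equivalence controller can itself generate such signals.

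## Appendix A. Proof of Lemma 4.1

For $k<\tau_{d+1}$ and $q\ge d$, Assumption 4.3 and (8) give $\|\varphi_{k,i}(q)\|^2=O(q)$. Hence $s_d=O(\tau_{d+1}d\varrho^{2d})$, which is summable by (8).

Fix $d$ and omit it. Put $U_{k,i}=S_{k,i}-Q_{k,i}\theta(d)$ and $\eta_{k,i}=w_{k+1,i}+\epsilon_{k,i}$. Then
$$U_{k+1,i}=\sum_ja_{ij}^{(k)}(U_{k,j}+\varphi_{k,j}\eta_{k,j}),\qquad e_{k,i}=\varphi_{k,i}^\top Q_{k,i}^{-1}U_{k,i}.$$
Let $\mathcal V_k=\sum_iU_{k,i}^\top Q_{k,i}^{-1}U_{k,i}$. Joint convexity, weight balance and (4) give
$$\mathcal V_{k+1}\le\mathcal V_k+\sum_i\left[-b_{k,i}e_{k,i}^2+2b_{k,i}e_{k,i}\eta_{k,i}+(1-b_{k,i})\eta_{k,i}^2\right].$$
Sum over $k<\tau_{d+1}$, and use $2be\epsilon\le\frac14be^2+4\epsilon^2$ and $\eta^2\le2w^2+2\epsilon^2$. With indices suppressed,
$$\tfrac34W_d\le n\lambda\|\theta\|^2+6s_d+2\sum bew+2\sum(1-b)w^2.\tag{A.1}$$

Integrating the bound in Assumption 4.2 against a Gaussian density in $s$ gives $\mathbb E[e^{w^2/(4\sigma^2)}\mid\mathscr F_k]\le\sqrt2$. By that assumption and Jensen's inequality, for each agent both
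$$\exp\sum_k\Big(\frac{bew}{4\sigma^2}-\frac{b^2e^2}{32\sigma^2}\Big)\qquad\text{and}\qquad\exp\sum_k(1-b)\Big(\frac{w^2}{4\sigma^2}-1\Big)$$
have mean at most one. By Markov's inequality and the Borel–Cantelli lemma, both exponents are a.s. at most $d$ for all large $d$. Then (A.1) yields
$$\tfrac12W_d\le8\sigma^2\sum(1-b)+O(d).$$

Finally, $1-b\le\log(1+h)=\log\det(Q+\varphi\varphi^\top)-\log\det Q$. Concavity of $\log\det$ and weight balance give
$$\sum(1-b)\le\sum_i\log\det(\beta Q_{\tau_{d+1},i})=O(d\log\tau_d).\qquad∎$$

## Appendix B. Proof of Lemma 4.2

Define the centralized information matrix and a delayed leverage by
$$G_k(d)=\lambda I_d+\sum_j\sum_{0\le s<k}\varphi_{s,j}(d)\varphi_{s,j}^\top(d),\qquad\tilde h_{k,i}(d)=\varphi_{k,i}^\top(d)G_{k-\Delta}^{-1}(d)\varphi_{k,i}(d).$$
Products of at least $\Delta$ consecutive weight matrices have all entries at least $\delta$. Unrolling (7) therefore gives $Q_{k,i}(d)\ge\delta G_{k-\Delta}(d)$, and so $h_{k,i}(d)\le\tilde h_{k,i}(d)/\delta$.

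Fix an agent $i$ and a large integer $D$, and put $D'=(\ell+2)D$. Let $D\le d<2D$ and $0\le r<D$. By (6), on coordinates $\ell r+1,\dots,\ell r+d$, the vector $\varphi_{k+r,i}(D')$ restricts to $\varphi_{k,i}(d)$. On the same coordinates, $G_{k+r-\Delta}(D')$ restricts to $G_{k-\Delta}(d)$. This is the shift identity used in fast LS algorithms [13]. By (2),
$$\tilde h_{k+r,i}(D')\ge\tilde h_{k,i}(d),\qquad0\le r<D.\tag{B.1}$$
Thus one large leverage forces $D$ consecutive large leverages in dimension $D'$.

Let $m_d$ be the maximum of $\tilde h_{k,i}(d)$ over $\mathcal T_d$, attained at $k_d$. By (8), $k_{d+2}-k_d>D$. Hence the intervals $[k_d,k_d+D)$ cover each time at most twice, and all lie below $\tau_{2D+1}$. Since $\mu$ is increasing, (B.1) and (3) give
$$\begin{aligned}D\sum_{D\le d<2D}\mu(m_d)&\le2\sum_{k<\tau_{2D+1}}\mu\big(\tilde h_{k,i}(D')\big)\\&\le O(D)\sum_{k<\tau_{2D+1}}\left[\operatorname{tr}G^{-1}_{k-\Delta}(D')-\operatorname{tr}G^{-1}_{k+1}(D')\right]\\&\le O(D)\,(\Delta+1)\beta D'=O(D^2).\end{aligned}$$
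The second line uses $\|\varphi_{k,i}(D')\|^2=O(D)$ and $G_{k-\Delta}+\varphi_{k,i}\varphi_{k,i}^\top\le G_{k+1}$.

Since $h\le1+\mu(h)$, we obtain $\sum_{D\le d<2D}m_d=O(D)$. Summing over the agents and over dyadic $D$ proves the lemma. ∎

## Appendix C. Proofs of Lemmas 4.3–4.5

*Lemma 4.3.* We have $z_{s,r}=\sum_{l=s}^N\xi_{l,r}/l$, which gives both identities. Each of the first four quantities in (10) is a sum of $M$ independent terms:

- $\sum_sz_{s,r}\xi_{s,r}$ has mean $H$ and variance $\sum_l(l+1)/l^2\le2H$;
- $\sum_sz_{s,r}^2$ is a nonnegative Gaussian quadratic form with mean $H$, so its variance is at most $2H^2$;
- $c_r^2$ and $N\bar\xi_r^2$ have means at most $\pi^2/6$ and bounded variances.

Chebyshev's inequality gives the first four bounds. Doob's inequality gives $\mathbb P(\max_s|x_{s,r}|>\sqrt M)\le\mathbb Ec_r^4/M^2$, and a union bound over $r$ gives the last. ∎

*Lemma 4.4.* Write $b_k,e_k$ for $b_k(p_k),e_k(p_k)$. By (4),
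$$V_{k+1}(p_k)-V_k(p_k)\ge2b_ke_kw_{k+1}-b_ke_k^2.$$
The sum of the left side over $k<t$ is $V_t(p_{t-1})-\sum_{k=1}^{t-1}J_k$. The nonnegative martingale $\exp\sum_{k<t}(-b_ke_kw_{k+1}-\frac12b_k^2e_k^2)$ is a.s. bounded. Hence $-2\sum_{k<t}b_ke_kw_{k+1}\le\sum_{k<t}b_ke_k^2+O(1)$, and the claim follows. ∎

*Lemma 4.5.* Let $R_{m,\phi}=1-2\cos\phi\,\zeta^m+\zeta^{2m}$. Then $\|R_{m,\phi}\|_1\le4$ and
$$R_{2m,\phi}=R_{m,\phi/2}\,R_{m,\pi-\phi/2}.$$
Starting from $R_{M/2,\pi/2}=1+\zeta^M$, this identity produces a complete binary tree with $M/2$ quadratic leaves. Let $\Psi_j$ be the product of the first $j$ leaves from the left. A run of consecutive leaves splits into at most $2\log_2M$ complete subtrees, and the product over each subtree is some $R_{m,\phi}$. Since $\|\cdot\|_1$ is submultiplicative, $\|\Psi_j/\Psi_l\|_1\le4^{2\log_2M}=M^4$. ∎
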